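\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Fixed-Factor Reduction of Subproblem Objective Gaps in Augmented
Lagrangian and ADMM Algorithms, with Applications to Stochastic Mixed
Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

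\begin{abstract}
Suppose that the subproblem solver of an augmented Lagrangian method is warm
started and guarantees only to multiply the objective gap by at most $\theta$.
For convex problems that have a dual solution, this paper shows that the
classical fixed-penalty method is guaranteed to converge exactly when
$\theta<1/9$, or $\theta<1/5$ if the solver ends with an exact line search.
The first condition was known to suffice for linear saddle-point systems;
here, no smoothness, strong convexity, or error bound is needed. A simple
damping rule yields convergence for every $\theta<1$ without knowledge of
$\theta$, and $\theta\le 1/19$ permits acceleration to an $O(1/k^2)$ rate. For
the ADMM, no $\theta>0$ suffices for all problems. For feasible stochastic
mixed-integer linear programs with bounded scenario sets, one obtains a method
whose multipliers converge to an optimal solution of the Lagrangian dual using
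one MILP solve per scenario per iteration, with square-summable MILP gaps and
no recourse assumption.
\end{abstract}

\section{Introduction}
This paper determines how much of its subproblem objective gap the augmented
Lagrangian method (ALM) must remove between multiplier updates. Its starting
point is the work of Eckstein~\cite{Eck26}, who proves that the ALM and the
alternating direction method of multipliers (ADMM) converge when their
subproblem gaps have summable square roots. He applies these results to
Frank-Wolfe (FW) methods for computing Lagrangian bounds on stochastic
mixed-integer programs. The principal drawback identified in~\cite{Eck26} is
that the inner solver must meet a tolerance, and so cannot be stopped after a
fixed number of steps. That paper also leaves open whether the ALM or the ADMM
is the better outer method.

A fixed number of steps of a linearly convergent solver provides a different
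kind of guarantee: the final gap is at most some fraction $\theta$ of the gap
at the starting point. The multiplier update then reopens the gap, and the
question is which effect prevails. For closed convex problems having a dual
solution, with each subproblem started from the previous primal iterate,
Section~\ref{sec:alm} gives the following answers.
\begin{itemize}
\item With relaxation factor $\nu\in(0,2)$ and nondecreasing penalties growing
by at most a factor $r\ge1$ per iteration, the ALM is guaranteed to converge
if and only if
\[
\theta<\left(\frac{2-\nu}{2r+\nu}\right)^2 .
\]
For the classical fixed-penalty method, this condition is $\theta<1/9$. The
reduction need only hold in expectation, and summable additive errors (weighted
by the penalties) are allowed.
\item If the solver ends with an exact line search, the penalty is fixed, and
$\nu\le1$, then the exact condition is $\theta<(2-\nu)/(2+3\nu)$, or
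$\theta<1/5$ when $\nu=1$.
\item With a fixed penalty, setting the multiplier step from the total
objective decrease observed so far gives convergence for \emph{every}
$\theta<1$. Neither $\theta$ nor any bound on the gaps need be known.
\item If $\theta\le1/19$, an accelerated ALM has $O(1/k^2)$ errors in its
augmented dual value and its averaged primal iterates.
\end{itemize}
Section~\ref{sec:admm} shows that the ADMM has no such threshold. For every
$\theta>0$ and every fixed choice of its parameters, there is a two-scenario
linear problem on which the ADMM, in the form of progressive hedging
(PH)~\cite{RW91}, can cycle.

Inexact ALM theory usually relies on a test that the inner solver must pass,
either absolute~\cite{Roc76,Xu21} or relative to the multiplier
step~\cite{KB76,ES13}; recent examples of such testing
include~\cite{BL26,SGW26}. The closest antecedent of the first result above is
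instead the theory of inexact Uzawa methods for linear saddle-point
systems~\cite{BPV97,Che00,Bac09}. There, a relative energy-norm error below
$1/3$, corresponding to a gap ratio below $1/9$, is known to suffice, and
there are step-dependent versions of that condition. Thus, the fixed-penalty
constant is not new for equality-constrained quadratic programs. The
contribution of the first result is that nothing is lost in passing to
arbitrary convex problems. For nonlinear problems, the analyses of Hong and
Luo~\cite{HL17} and Gidel, Pedregosa, and Lacoste-Julien~\cite{GPL18} also
track the subproblem gap, but for particular solvers, using error bounds and
sufficiently small multiplier steps. Fixed-factor gap reduction also appears
as a solver model in distributed learning~\cite{SFM18}. The remaining results
above appear to be new.

Section~\ref{sec:fw} returns to stochastic mixed-integer programming and
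removes the obstacle to truncation. One FW step per scenario per multiplier
update is enough, without a recourse assumption or a fully corrective step.
For linear or convex quadratic costs and a suitable FW variant, the
multipliers converge if the gaps $\eta_k$ of the mixed-integer linear
programming (MILP) solves satisfy $\sum_k\eta_k^2<\infty$. The corresponding
requirement in~\cite{Eck26} is $\sum_k\sqrt{\eta_k}<\infty$.

\section{Foundations}
\subsection{Parametric duality and the multiplier recursion}
As in~\cite{Roc74,Eck26}, let $F:\real^{n+m}\to\real\cup\{+\infty\}$ be closed
proper convex and set $\varphi(u)\doteq\inf_xF(x,u)$. The primal problem is to
minimize $F(x,0)$, and the dual problem is to maximize $-\varphi^*(p)$. The one
standing assumption is that the dual problem has a nonempty solution set $P^*$
and a finite optimal value $\zeta$. Below, $p^*$ is any element of $P^*$.

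For $\xi=(x,u)$ and $c>0$, define the augmented Lagrangian and its objective
gap by
\[
L_c(\xi;p)\doteq F(x,u)-\inner{p}{u}+\frac c2\norm{u}^2,
\qquad
G_c(\xi;p)\doteq L_c(\xi;p)-\inf_{\xi'}L_c(\xi';p).
\]
The infimum need not be attained. A \emph{run} consists of points
$\xi^k=(x^k,u^k)$ at which $F$ is finite and multipliers $p^k$ such that
\begin{equation}\label{update}
(\forall\,k\ge0)\qquad p^{k+1}=p^k-\nu_kc_ku^{k+1},
\end{equation}
where $c_k>0$ and $\nu_k\in(0,2)$. At iteration $k$, the solver starts from
$\xi^k$ and returns $\xi^{k+1}$. Its initial gap, final gap, and objective
decrease are
\[
\Delta_k\doteq G_{c_k}(\xi^k;p^k),\qquad
\delta_k\doteq G_{c_k}(\xi^{k+1};p^k),\qquad
\sigma_k\doteq\Delta_k-\delta_k .
\]
The decrease $\sigma_k$ is a difference of two values of $L_{c_k}$, so it is
observable even when the gaps are not. A symmetric positive definite
preconditioner $W$ may be incorporated through the substitutions
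$u\leftarrow W^{1/2}u$ and $p\leftarrow W^{-1/2}p$, which preserve the gaps.
In the same way, a constant penalty may always be scaled to $1$.

\begin{definition}\label{def:converge}
A run \emph{converges} if $\{p^k\}$ converges to a point of $P^*$,
$c_ku^{k+1}\to0$, $u^k\to0$, $F(\xi^k)\to\zeta$, and every limit point of
$\{x^k\}$ solves the primal problem.
\end{definition}

\subsection{Prior results}
The first result needed follows from~\cite[Theorem 16.4]{Roc70}
and~\cite[Chapter 12]{BC17}.

\begin{theorem}[the dual Moreau envelope]\label{thm:moreau}
For all $p$ and $c>0$,
\[
-\inf_\xi L_c(\xi;p)=\min_q\Big\{\varphi^*(q)+\frac1{2c}\norm{q-p}^2\Big\}.
\]
The minimum is attained at a unique point $\dot p=\prox_{c\varphi^*}(p)$. Its
value is a convex function of $p$ whose gradient $(p-\dot p)/c$ is
$(1/c)$-Lipschitz.
\end{theorem}

\begin{lemma}[partial strong convexity {\cite[Section 3]{Eck26}}]\label{lem:psc}
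If $h$ is closed proper convex, $B$ is a matrix, $c>0$, and $x^*$ minimizes
$\phi(x)\doteq h(x)+\frac c2\norm{Bx}^2$, then
$\phi(x)-\phi(x^*)\ge\frac c2\norm{Bx-Bx^*}^2$ for all $x$.
\end{lemma}

The following error bounds are needed only in Section~\ref{sec:fw}.

\begin{theorem}[polyhedral error bounds~\cite{Hof52,Rob81}]\label{thm:hoffman}
~
\begin{enumerate}[label=(\roman*),nosep]
\item For every matrix $B$ there is a constant $C$ such that
$\dist(x,\{y\mid By\le b\})\le C\norm{(Bx-b)_+}$ for all $x$ and all $b$ making
this set nonempty.
\item If $T$ is a continuous piecewise affine map having a zero, then on each
bounded set there is a constant $C$ such that
$\dist(p,T^{-1}(0))\le C\norm{T(p)}$.
\end{enumerate}
\end{theorem}

\section{Objective gaps and warm starts}
Partial strong convexity bounds the multiplier error by the objective gap. The
analysis here also keeps track of the slack in that bound. Define
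\[
\beta(\xi,q)\doteq F(x,u)+\varphi^*(q)-\inner{q}{u}\ \ge0 .
\]
The next identity is a form of the error measure for proximal subproblems
studied in~\cite{SS00}.

\begin{lemma}[gap identity]\label{lem:gap}
If $F(\xi)$ is finite, then
\begin{equation}\label{gapid}
c\,G_c(\xi;p)=\min_q\big\{c\,\beta(\xi,q)+\half\norm{q-p+cu}^2\big\},
\end{equation}
and the minimum is attained at $q=\prox_{c\varphi^*}(p)$.
\end{lemma}
\begin{proof}
Expanding the square, the minimand is
$c\big(L_c(\xi;p)+\varphi^*(q)+\frac1{2c}\norm{q-p}^2\big)$. The claim then
follows from Theorem~\ref{thm:moreau}.
\end{proof}

For any run, let $\dot p^k\doteq\prox_{c_k\varphi^*}(p^k)$ and
\begin{align*}
d^k&\doteq c_ku^{k+1}, & e^k&\doteq\dot p^k-p^k+d^k, &
b_k&\doteq c_k\beta(\xi^{k+1},\dot p^k),\\
Q_k&\doteq\varphi^*(\dot p^k)+\zeta, & \Phi_k&\doteq\beta(\xi^{k+1},p^*), &
H_k&\doteq\zeta-\inf_\xi L_{c_k}(\xi;p^k).
\end{align*}
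The four scalars are nonnegative, and Lemma~\ref{lem:gap} and
Theorem~\ref{thm:moreau} give
\begin{equation}\label{split}
c_k\delta_k=b_k+\half\norm{e^k}^2,
\qquad
H_k=Q_k+\frac1{2c_k}\norm{d^k-e^k}^2 .
\end{equation}

\begin{lemma}\label{lem:onestep}
In any run, with $r_k\doteq c_{k+1}/c_k$ and $s_k\doteq1-\nu_k/2$,
\begin{gather}
c_{k+1}\Delta_{k+1}\le r_kb_k+\half\norm{e^k+(r_k+\nu_k-1)d^k}^2,
\label{warm}\\
\half\norm{p^{k+1}-p^*}^2+\nu_kc_k(Q_k+\Phi_k)+\frac{\nu_ks_k}2\norm{d^k}^2
\le\half\norm{p^k-p^*}^2+\frac{\nu_k}{s_k}c_k\delta_k .
\label{fejer}
\end{gather}
\end{lemma}
\begin{proof}
For~\eqref{warm}, apply~\eqref{gapid} to $G_{c_{k+1}}(\xi^{k+1};p^{k+1})$ and
take $q=\dot p^k$.

For~\eqref{fejer}, subtracting $\beta(\xi^{k+1},\dot p^k)$ from
$\beta(\xi^{k+1},p^*)$ shows that
$\inner{\dot p^k-p^*}{d^k}=c_k(Q_k+\Phi_k)-b_k$. Since
$p^k=\dot p^k+d^k-e^k$,
\begin{align*}
\frac{\norm{p^{k+1}-p^*}^2-\norm{p^k-p^*}^2}{2\nu_k}
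&=-\inner{p^k-p^*}{d^k}+\frac{\nu_k}2\norm{d^k}^2\\
&=b_k-c_k(Q_k+\Phi_k)-s_k\norm{d^k}^2+\inner{e^k}{d^k}.
\end{align*}
Now use $\inner{e^k}{d^k}\le\frac{s_k}2\norm{d^k}^2+\frac1{2s_k}\norm{e^k}^2$,
$b_k\le b_k/s_k$, and~\eqref{split}.
\end{proof}

Inequality~\eqref{fejer} is linear in $\delta_k$, so the square roots in the
ALM criterion of~\cite{Eck26} may be dropped. Estimates that are linear in the
gaps are known~\cite{DGN14,Xu21}, and the following version is included as a
tool. For $N\ge0$, define
\[
T_N\doteq\sum_{k=0}^N\nu_kc_k,\quad
\bar\xi^N=(\bar x^N,\bar u^N)\doteq\frac1{T_N}\sum_{k=0}^N\nu_kc_k\xi^{k+1},\quad
R_N\doteq\norm{p^0-p^*}^2+2\sum_{k=0}^N\frac{\nu_k}{s_k}c_k\delta_k .
\]

\begin{proposition}[summable gaps]\label{prop:summable}
In any run,
\begin{equation}\label{ergodic}
\norm{\bar u^N}\le\frac{2\sqrt{R_N}}{T_N},
\qquad
0\le F(\bar\xi^N)-\zeta-\inner{p^*}{\bar u^N}\le\frac{R_N}{2T_N}.
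\end{equation}
If $\inf_kc_k>0$, $\inf_k\nu_k>0$, $\sup_k\nu_k<2$, and
$\sum_kc_k\delta_k<\infty$, then the run converges.
\end{proposition}
\begin{proof}
Summing~\eqref{fejer} gives $\norm{p^{N+1}-p^*}^2\le R_N$ and
$\sum_{k\le N}\nu_kc_k\Phi_k\le R_N/2$. Since $T_N\bar u^N=p^0-p^{N+1}$ and
$\beta(\,\cdot\,,p^*)$ is convex, \eqref{ergodic} follows.

Under the additional hypotheses, \eqref{fejer} shows that $\norm{p^k-p^*}$
converges for every $p^*\in P^*$ and that $Q_k$, $\Phi_k$, and $d^k$ tend to
zero. By~\eqref{split}, $e^k\to0$, so $\dot p^k-p^k\to0$. As $\varphi^*$ is
closed and $Q_k\to0$, any limit point of the bounded sequence $\{p^k\}$ lies
in $P^*$. Choosing it as $p^*$ shows that the whole sequence converges.
Finally, $u^k\to0$ and $\Phi_k\to0$ give $F(\xi^k)\to\zeta$. Since $F$ is
closed, any limit point $x^\infty$ of $\{x^k\}$ has $F(x^\infty,0)\le\zeta$,
and is optimal by weak duality.
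\end{proof}

\section{Gap-reduction augmented Lagrangian methods}\label{sec:alm}
The condition on the subproblem solver is now
\begin{equation}\label{crit}
(\forall\,k\ge0)\qquad\delta_k\le\theta\Delta_k+\epsilon_k ,
\end{equation}
where $\theta\ge0$ and $\epsilon_k\ge0$. The case of main interest is
$\epsilon_k\equiv0$. A randomized solver satisfies~\eqref{crit} \emph{in
expectation} if the inequality holds with $\delta_k$ replaced by its
conditional expectation given $\xi^0,\dots,\xi^k$. In that case, the initial
points, penalties, and $\epsilon_k$ are taken to be deterministic.

\subsection{Arbitrary subproblem solvers}
\begin{proposition}[the exact threshold]\label{prop:main}
Let $\nu_k\equiv\nu\in(0,2)$, $r\ge1$, and
$\theta^*\doteq\big((2-\nu)/(2r+\nu)\big)^2$.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that $c_k\le c_{k+1}\le rc_k$ for all $k$ and that~\eqref{crit}
holds with $\theta<\theta^*$ and $\sum_kc_k\epsilon_k<\infty$. Then the run
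converges, and both $\norm{\bar u^N}$ and $|F(\bar\xi^N)-\zeta|$ are
$O\big(1/\sum_{k\le N}c_k\big)$. If~\eqref{crit} holds only in expectation,
these conclusions hold almost surely.
\item There is a one-variable linear program having a run with $c_k=r^k$ and
$\delta_k=\theta^*\Delta_k$ for all $k$ in which $\{p^k\}$ does not converge.
\end{enumerate}
\end{proposition}
\begin{proof}
Define
\[
s\doteq1-\frac\nu2,\qquad a\doteq r+\nu-1,\qquad
\Gamma\doteq1+\frac as=\frac{2r+\nu}{2-\nu},\qquad
D_k\doteq\frac{\norm{p^k-p^*}^2}{2\nu}.
\]
Then $\Gamma\ge r$ and $\Gamma^2=1/\theta^*$. From~\eqref{fejer},
\begin{equation}\label{dbound}
\frac s2\norm{d^k}^2\le D_k-D_{k+1}+\frac{c_k\delta_k}s .
\end{equation}
Since $0<r_k+\nu-1\le a$ and
$2\norm{e^k}\norm{d^k}\le\norm{e^k}^2/s+s\norm{d^k}^2$, inequality~\eqref{warm}
yields
\[
c_{k+1}\Delta_{k+1}
\le rb_k+\frac\Gamma2\norm{e^k}^2+\frac{a(a+s)}2\norm{d^k}^2
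\le\Gamma c_k\delta_k+a\Gamma\,\frac s2\norm{d^k}^2 .
\]
Substituting~\eqref{dbound}, one obtains
\begin{equation}\label{gain}
c_{k+1}\Delta_{k+1}+a\Gamma D_{k+1}\le\Gamma^2c_k\delta_k+a\Gamma D_k .
\end{equation}
No property of the solver has been used so far. If~\eqref{crit} holds in
expectation, induction using~\eqref{gain} shows that all the expectations
involved are finite, and summation gives
\[
(1-\theta\Gamma^2)\sum_{k=0}^Nc_k\expect\Delta_k
\le c_0\Delta_0+a\Gamma D_0+\Gamma^2\sum_{k=0}^\infty c_k\epsilon_k .
\]
Because $\theta\Gamma^2<1$, it follows that $\sum_kc_k\expect\delta_k<\infty$,
so $\sum_kc_k\delta_k<\infty$ almost surely. Proposition~\ref{prop:summable}
now proves (i), including its deterministic case.

For (ii), consider minimizing $0$ subject to $x=0$, with $F(x,u)=0$ if $x+u=0$
and $F(x,u)=+\infty$ otherwise. Here $P^*=\{0\}$ and
\begin{equation}\label{examplegap}
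c\,G_c(\xi;p)=\half\norm{cu-p}^2 .
\end{equation}
Take $u^k=-x^k=(-1/r)^{k-1}$ and $p^k=(-1)^k\nu/2$. Then $c_ku^{k+1}=(-1)^k$,
so~\eqref{update} holds. Moreover, $2c_k\delta_k=(1-\nu/2)^2$ and
$2c_k\Delta_k=(r+\nu/2)^2$, whose ratio is $\theta^*$.
\end{proof}

The same threshold preserves the linear convergence that the exact method
enjoys under an error bound.

\begin{proposition}[linear convergence]\label{prop:linear}
In the deterministic case of Proposition~\ref{prop:main}(i), let $c_k\equiv c$
and let $\epsilon_k$ be bounded by a geometric sequence tending to zero.
Suppose that on each bounded set there is a constant $C$ with
$\dist(p,P^*)\le C\norm{p-\prox_{c\varphi^*}(p)}$. Then $\{p^k\}$ and $\{u^k\}$
converge R-linearly.
\end{proposition}
\begin{proof}
Scale $c$ to $1$. Choosing $p^*$ nearest to $p^k$ shows that~\eqref{dbound}
and~\eqref{gain} also hold with $D_k\doteq\dist(p^k,P^*)^2/(2\nu)$. Pick
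$\alpha>0$ such that $\theta'\doteq\theta(\Gamma^2+\alpha/s)<1$, and let
$V_k\doteq\Delta_k+(a\Gamma+\alpha)D_k$. Adding $\alpha$ times~\eqref{dbound}
to~\eqref{gain},
\[
V_{k+1}\le V_k-(1-\theta')\Delta_k-\frac{\alpha s}2\norm{d^k}^2+O(\epsilon_k).
\]
Since $\{p^k\}$ is bounded, the error bound and~\eqref{split} give
$D_k=O(\norm{d^k}^2+\Delta_k+\epsilon_k)$. Hence
$V_{k+1}\le(1-\chi)V_k+O(\epsilon_k)$ for some $\chi\in(0,1)$. Therefore $V_k$
decays geometrically, and by the displayed inequality so does
$d^k=(p^k-p^{k+1})/\nu$.
\end{proof}

\paragraph{Verifying the criterion.}
No test is needed if the solver is known to satisfy~\eqref{crit}. Otherwise,
suppose that it provides a bound $\gamma\ge\delta_k$, as FW methods do. Then
$(1-\theta)\gamma\le\theta\sigma_k$ implies $\delta_k\le\theta\Delta_k$. In the
classical method, one may thus stop as soon as the observed decrease is nine
times the remaining gap bound, which corresponds to $\theta=1/10$.

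\subsection{Solvers ending with a line search}
The solver in Proposition~\ref{prop:main}(ii) overshoots the subproblem
minimizer. Say that a run has the \emph{line-search property} if each
$\xi^{k+1}$ minimizes $L_{c_k}(\,\cdot\,;p^k)$ on the segment joining it to
$\xi^k$. Any solver acquires this property from a final exact search between
its starting point and its output.

\begin{proposition}[the exact threshold with line searches]\label{prop:ls}
Let $c_k\equiv c$, $\nu_k\equiv\nu\in(0,1]$, and
$\theta^{**}\doteq(2-\nu)/(2+3\nu)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If a run has the line-search property and satisfies~\eqref{crit} with
$\theta<\theta^{**}$ and $\sum_k\epsilon_k<\infty$, then the conclusions of
Proposition~\ref{prop:main}(i) hold. They hold almost surely if~\eqref{crit}
holds only in expectation.
\item There is a two-variable linear program having a nonconvergent run with
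the line-search property and $\delta_k=\theta^{**}\Delta_k$ for all $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Scale $c$ to $1$. Fix $k$ and write $u\doteq u^{k+1}$, $u'\doteq u^{k+2}$, and
$g\doteq p^k-\dot p^k$. Since $L_1$ is affine in $p$,
\begin{align}
\Delta_{k+1}&=\delta_k+\nu\norm u^2+H_{k+1}-H_k,\label{reopen}\\
G_1(\xi^{k+2};p^k)&=\delta_{k+1}-\nu\inner u{u'}+H_k-H_{k+1}.\nonumber
\end{align}
Lemma~\ref{lem:gap} gives $\delta_k\ge\half\norm{u-g}^2$ and
$G_1(\xi^{k+2};p^k)\ge\half\norm{u'-g}^2$. Therefore,
\[
\delta_k+\delta_{k+1}\ge H_{k+1}-H_k+\nu\inner u{u'}
+\half\norm{u-g}^2+\half\norm{u'-g}^2 .
\]
The Lipschitz gradient in Theorem~\ref{thm:moreau} gives
\[
0\ge H_{k+1}-H_k+\nu\inner gu-\frac{\nu^2}2\norm u^2 .
\]
Add $2(1-\nu)/\nu\ge0$ times this inequality to the previous one and complete
the square in $g$:
\[
\delta_k+\delta_{k+1}\ge\frac{2-\nu}\nu(H_{k+1}-H_k)+\tfrac14\norm{u+u'}^2
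+\norm{g-\half u'-(\nu-\half)u}^2 .
\]
Lemma~\ref{lem:psc}, applied on the segment from $\xi^{k+1}$ to $\xi^{k+2}$,
gives $\frac14\norm{u'-u}^2\le\half(\Delta_{k+1}-\delta_{k+1})$. Combining the
last two inequalities,
\[
\half\norm{u^{k+1}}^2+\half\norm{u^{k+2}}^2
\le\delta_k+\half(\delta_{k+1}+\Delta_{k+1})+\frac{2-\nu}\nu(H_k-H_{k+1}).
\]
Sum over $k<N$, and substitute the resulting bound on
$\sum_{k<N}\norm{u^{k+1}}^2$ into the sum of~\eqref{reopen}. The result is
\[
\Big(1-\frac\nu2\Big)\sum_{k=1}^N\Delta_k
\le\Big(1+\frac{3\nu}2\Big)\sum_{k=0}^N\delta_k+(1-\nu)(H_0-H_N)
+\frac\nu2\norm{u^1}^2 .
\]
By~\eqref{split}, $\half\norm{u^1}^2\le2(\delta_0+H_0)$. Also, $H_N\ge0$ and
$\delta_0\le\Delta_0$. Thus
\[
\Big(1-\frac\nu2\Big)\sum_{k=0}^N\Delta_k
\le\Big(1+\frac{3\nu}2\Big)\sum_{k=0}^N\delta_k+3\Delta_0+2H_0 .
\]
Take expectations, which are finite by~\eqref{gain}, and use~\eqref{crit}.
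Since $\theta(1+3\nu/2)<1-\nu/2$, one obtains $\sum_k\expect\Delta_k<\infty$.
Hence $\sum_k\delta_k<\infty$ almost surely, and
Proposition~\ref{prop:summable} proves (i).

For (ii), use the problem leading to~\eqref{examplegap}, now in
$\real^2\cong\complex$. Choose $\omega$ with $|\omega|=1$ and
$\re\omega=1-\nu$, and set $u^k=-x^k=\omega^k$ and $p^k=\half(u^{k+1}-u^k)$.
Then $p^{k+1}-p^k=(\re\omega-1)u^{k+1}$, which is~\eqref{update}. The error
$u^{k+1}-p^k=\half(u^{k+1}+u^k)$ is orthogonal to the step $u^{k+1}-u^k$, so
the line-search property holds. Finally, $2\delta_k=1-\nu/2$ and
$2\Delta_k=2\delta_k+|\omega-1|^2=1+3\nu/2$.
\end{proof}

\subsection{Solvers with an unknown reduction factor}
With a fixed penalty, Proposition~\ref{prop:main} shows that any $\theta<1$ is
tolerable if $\nu<2(1-\sqrt\theta)/(1+\sqrt\theta)$. This bound is
asymptotic to $(1-\theta)/2$ as $\theta\to1$, but $\theta$ is seldom known.
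Instead, fix any $\tau>0$ and set
\begin{equation}\label{tune}
\nu_k\doteq\Big(1+\frac1\tau\sum_{j=0}^k\sigma_j\Big)^{-1/2}.
\end{equation}
The form of this rule is borrowed from adaptive gradient methods~\cite{DHS11},
with subproblem decreases in place of squared gradient norms.
Condition~\eqref{crit} with $\theta<1$ is equivalent to
$\delta_k\le\kappa\sigma_k+\epsilon_k/(1-\theta)$, where
$\kappa=\theta/(1-\theta)$, and the next result is stated in this form. Its
second part covers sublinearly convergent solvers.

\begin{proposition}[a self-tuning ALM]\label{prop:tune}
Suppose that $c_k\equiv c$, that $\sigma_k\ge0$ for all $k$, and that $\nu_k$
is given by~\eqref{tune}. Let $V_0\doteq\Delta_0+\frac3{2c}\norm{p^0-p^*}^2$.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that $\delta_k\le\kappa\sigma_k+\epsilon_k$ for all $k$, where
$\kappa,\epsilon_k\ge0$ and $E\doteq\sum_k\epsilon_k<\infty$. Then
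\[
(\forall\,k\ge0)\qquad 1/\nu_k\le16\kappa+\sqrt{1+(V_0+8E)/\tau},
\]
the run converges, and $\norm{\bar u^N}$ and $|F(\bar\xi^N)-\zeta|$ are $O(1/N)$.
\item Suppose that for every $\epsilon>0$ there is a $\kappa\ge0$ such that
$\delta_k\le\kappa\sigma_k+\epsilon$ for all large $k$. Then $\bar u^N\to0$,
$F(\bar\xi^N)\to\zeta$, and $\liminf_k(\Delta_k+H_k)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Scale $c$ to $1$. Since $\nu_k\le1$ and
$\inner{e^k}{d^k}\le\norm{e^k}^2+\frac14\norm{d^k}^2$, Lemma~\ref{lem:onestep}
gives
\begin{align*}
\Delta_{k+1}&\le\delta_k+2\nu_k\delta_k+\tfrac34\nu_k\norm{d^k}^2,\\
\tfrac14\nu_k\norm{d^k}^2
&\le\half\norm{p^k-p^*}^2-\half\norm{p^{k+1}-p^*}^2+2\nu_k\delta_k .
\end{align*}
So $V_k\doteq\Delta_k+\frac32\norm{p^k-p^*}^2$ satisfies
$V_{k+1}\le V_k-\sigma_k+8\nu_k\delta_k$. With
$S_N\doteq\sum_{k\le N}\sigma_k$ and $B_N\doteq\sum_{k\le N}\nu_k\delta_k$, it
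follows that
\begin{equation}\label{tuneA}
\tau/\nu_N^2=\tau+S_N\le\tau+V_0+8B_N .
\end{equation}
On the other hand,
$\sum_{k\le N}\nu_k\sigma_k\le\int_0^{S_N}(1+y/\tau)^{-1/2}\,dy\le2\tau/\nu_N$.
If $\delta_k\le\kappa\sigma_k+\epsilon_k$ for all $k$, and
$E_N\doteq\sum_{k\le N}\nu_k\epsilon_k$, then
\begin{equation}\label{tuneB}
B_N\le2\kappa\tau/\nu_N+E_N .
\end{equation}
Substituting~\eqref{tuneB} into~\eqref{tuneA} gives a quadratic inequality for
$1/\nu_N$, and hence the first bound below. Using
$2\kappa\tau/\nu_N\le16\kappa^2\tau+\tau/(16\nu_N^2)$ in~\eqref{tuneB} and then
applying~\eqref{tuneA} gives the second:
\begin{equation}\label{tuneC}
\frac1{\nu_N}\le16\kappa+\sqrt{1+\frac{V_0+8E_N}\tau},
\qquad
B_N\le32\kappa^2\tau+\frac{\tau+V_0}8+2E_N .
\end{equation}
In case (i), $E_N\le E$. Thus $\inf_k\nu_k>0$ and $\sum_k\delta_k<\infty$, and
Proposition~\ref{prop:summable} applies.

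In case (ii), fix $\epsilon>0$. One may take $\epsilon_k=\epsilon$ for large $k$
and $\epsilon_k=\delta_k$ for the remaining $k$, so that
$E_N\le\epsilon T_N+O(1)$. If $T_N$ were bounded, \eqref{tuneC} would bound
$\nu_N$ away from zero, a contradiction. Hence $T_N\to\infty$ and
$\limsup_NB_N/T_N\le2\epsilon$. Since $\epsilon$ was arbitrary, $B_N=o(T_N)$,
and consequently $R_N=o(T_N)$ and $S_N=o(T_N)$. The first two conclusions now
follow from~\eqref{ergodic}. Finally, \eqref{split} gives
\[
\Delta_k+H_k\le\sigma_k+3\delta_k+Q_k+\norm{d^k}^2,
\]
and summing~\eqref{fejer} gives $\sum_{k\le N}\nu_k(Q_k+\norm{d^k}^2)\le2R_N$.
Therefore $\sum_{k\le N}\nu_k(\Delta_k+H_k)=o(T_N)$, which proves the last
conclusion.
\end{proof}

When $E=0$ and $V_0/\tau$ is fixed, the steps in (i) stay above a constant
multiple of $1-\theta$. They are thus within a constant factor of the largest
fixed step that is safe when $\theta$ is known.

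\subsection{Acceleration}
Accelerated proximal methods~\cite{Gul92} are ordinarily analyzed under rapidly
decreasing tolerances or relative error tests~\cite{MS13}. A fixed reduction
factor is enough here as well, even though the warm start does not anticipate
the extrapolation of the multipliers.

\begin{proposition}[an accelerated ALM]\label{prop:accel}
Let $c>0$, $F(\xi^0)<\infty$, and $y^0=p^0$. Suppose that, for all $k\ge0$,
\begin{gather*}
G_c(\xi^{k+1};y^k)\le\tfrac1{19}\,G_c(\xi^k;y^k),\\
p^{k+1}=y^k-\frac c2u^{k+1},\qquad
y^{k+1}=p^{k+1}+\frac k{k+3}(p^{k+1}-p^k).
\end{gather*}
Let $R\doteq\frac{10}c\norm{p^0-p^*}^2+2G_c(\xi^0;p^0)$, and let
$\hat\xi^N=(\hat x^N,\hat u^N)$ be the average of the points $\xi^{k+1}$,
$0\le k\le N$, with weights proportional to $k+2$. Then
\begin{gather*}
0\le\zeta-\inf_\xi L_c(\xi;y^N)\le\frac{3R}{(N+1)^2},\\
\norm{\hat u^N}\le\frac{9\sqrt{R/c}}{(N+1)^2},\qquad
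0\le F(\hat\xi^N)-\zeta-\inner{p^*}{\hat u^N}\le\frac R{2(N+1)^2}.
\end{gather*}
\end{proposition}
\begin{proof}
Scale $c$ to $1$. Replacing $F$ by $F-\inner{p^*}u-\zeta$ and translating the
multipliers, assume that $p^*=0$ and $\zeta=0$. In this proof, $\Delta_k$,
$\delta_k$, and $H_k$ are evaluated at $y^k$ instead of $p^k$. Write
\[
u_k\doteq u^{k+1},\qquad m_k\doteq y^k-p^k,\qquad v_k\doteq y^k+\tfrac k2m_k,
\qquad\lambda_k\doteq-L_1(\xi^{k+1};y^k).
\]
The definitions and recursions give
\begin{gather}
\lambda_k=H_k-\delta_k=\inner{y^k}{u_k}-\half\norm{u_k}^2-\Phi_k,\label{lam}\\
m_{k+1}=\tfrac k{k+3}\big(m_k-\half u_k\big),\qquad
v_{k+1}=p^{k+1}+\tfrac{k+3}2m_{k+1}=v_k-\tfrac{k+2}4u_k .\label{mv}
\end{gather}
Let $k\ge1$, so that $y^k-y^{k-1}=m_k-\half u_{k-1}$. By Lemma~\ref{lem:gap},
$G_1(\xi^{k+1};y^{k-1})+\delta_{k-1}\ge\frac14\norm{u_k-u_{k-1}}^2$. Writing out
this inequality and the difference $\Delta_k-\delta_k$, one obtains
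respectively
\begin{align*}
\lambda_k-\lambda_{k-1}&\le2\delta_{k-1}+\inner{m_k}{u_k}
-\tfrac14\norm{u_k}^2-\tfrac14\norm{u_{k-1}}^2,\\
\lambda_k-\lambda_{k-1}&=\Delta_k-\delta_k+\inner{m_k}{u_{k-1}}
-\half\norm{u_{k-1}}^2 .
\end{align*}
Subtract the second relation from three times the first, and use
$\Delta_k-\delta_k\ge18\delta_k$:
\begin{equation}\label{comb}
2(\lambda_k-\lambda_{k-1})\le6\delta_{k-1}-18\delta_k
+\inner{m_k}{3u_k-u_{k-1}}-\tfrac34\norm{u_k}^2-\tfrac14\norm{u_{k-1}}^2 .
\end{equation}
Define $A_k\doteq(k+1)(k+3)$, $J_{-1}\doteq0$, and
\[
J_k\doteq A_k\big(2\lambda_k+6\delta_k-\inner{m_{k+1}}{u_k}
-\tfrac14\norm{u_k}^2\big).
\]
Multiplying~\eqref{comb} by $A_{k-1}=k(k+2)$ and using~\eqref{mv} yields
\begin{multline*}
J_k-J_{k-1}\le2(2k+3)\lambda_k+k(2k+5)\inner{m_k}{u_k}\\
-\tfrac14(2k^2+8k+3)\norm{u_k}^2+(6A_k-18A_{k-1})\delta_k ,
\end{multline*}
which also holds, with equality, for $k=0$. By~\eqref{lam},
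$\lambda_k\ge-\delta_k$, and the first two terms on the right sum to at most
\[
4\delta_k+2(2k+5)\big(\inner{v_k}{u_k}-\half\norm{u_k}^2-\Phi_k\big).
\]
By~\eqref{mv},
$\inner{v_k}{u_k}=\frac2{k+2}(\norm{v_k}^2-\norm{v_{k+1}}^2)
+\frac{k+2}8\norm{u_k}^2$. After these substitutions, the total coefficient of
$\norm{u_k}^2$ is $(k+7)/4-(2k+5)<0$. That of $\delta_k$ is
$6A_k+4-18A_{k-1}$, which equals $22$ for $k=0$ and is negative for $k\ge1$.
The coefficient $4(2k+5)/(k+2)$ of $\norm{v_k}^2-\norm{v_{k+1}}^2$ decreases
from $10$ toward $8$. Summing therefore gives
\begin{equation}\label{accsum}
J_N+8\norm{v_{N+1}}^2+\sum_{k=0}^N2(2k+5)\Phi_k
\le10\norm{p^0}^2+22\delta_0\le R .
\end{equation}

It remains to bound $J_N$ below. Let $Y\doteq A_N(H_N+\delta_N)$. The
identities~\eqref{split} give $Y\ge\frac14A_N\norm{u_N}^2$. By~\eqref{lam},
$\inner{p^{N+1}}{u_N}=\lambda_N+\Phi_N\ge-\delta_N$, so
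\[
A_N\inner{m_{N+1}}{u_N}=2(N+1)\inner{v_{N+1}-p^{N+1}}{u_N}
\le4\norm{v_{N+1}}\sqrt Y+2A_N\delta_N .
\]
Since $A_N(2\lambda_N+6\delta_N)=2Y+2A_N\delta_N$, it follows that
$J_N\ge Y-4\norm{v_{N+1}}\sqrt Y\ge\frac13Y-6\norm{v_{N+1}}^2$.
Then~\eqref{accsum} implies
\[
\tfrac13Y+2\norm{v_{N+1}}^2+4\sum_{k=0}^N(k+2)\Phi_k\le R .
\]
The first claimed bound is immediate. The other two follow from the convexity
of $F$ and the relations $\sum_{k\le N}(k+2)u_k=4(v_0-v_{N+1})$,
$\norm{v_0}^2\le R/10$, and $\sum_{k\le N}(k+2)\ge\half(N+1)^2$.
\end{proof}

\section{Gap-reduction ADMMs}\label{sec:admm}
The tolerance criteria of~\cite{Eck26} treat the ALM and the ADMM alike.
Criterion~\eqref{crit} separates them. It suffices to consider PH, a special
case of the ADMM, for two equally likely scenarios with zero costs and finite
sets $K_1,K_2$ of first-stage decisions. At iteration $k$, scenario $i$ starts
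from $x_i^k$ and obtains $x_i^{k+1}$ by approximately solving
\begin{equation}\label{phsub}
\min_{x_i\in\conv K_i}\Big\{\inner{w_i^k}{x_i}+\frac c2\norm{x_i-z^k}^2\Big\}.
\end{equation}
Then, with $v^{k+1}\doteq\half(x_1^{k+1}+x_2^{k+1})$,
\begin{equation}\label{phupd}
z^{k+1}=\nu v^{k+1}+(1-\nu)z^k,\qquad
w_i^{k+1}=w_i^k+\nu'c\,(x_i^{k+1}-v^{k+1}).
\end{equation}
The relaxed method of~\cite{Eck26} has $\nu'=\nu$. A separate factor $\nu'$ is
allowed here so as to include damped multiplier steps.

\begin{proposition}[no threshold for the ADMM]\label{prop:admm}
For any $\theta>0$, $c>0$, $\nu\in(0,2)$, and $\nu'>0$, there are five-point
sets $K_1,K_2\subset\real^4$, both containing $0$, and a periodic sequence
satisfying~\eqref{phupd} and $w_1^k+w_2^k=0$, such that for all $i$ and $k$:
\begin{enumerate}[label=(\roman*),nosep]
\item the gap of $x_i^{k+1}$ in~\eqref{phsub} is at most $\theta$ times that of
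$x_i^k$;
\item $x_i^{k+1}$ minimizes the objective of~\eqref{phsub} on the segment
joining it to $x_i^k$;
\item $x_1^k\ne x_2^k$, and the Lagrangian bound given by $w^k$ is strictly
below the optimal value $0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Identify $\real^4$ with $\complex^2$. For a large integer $N$, let
$\omega\doteq\exp(2\pi\mathrm i/N)$ and $a\doteq\omega-1$. Define
\[
\alpha\doteq\frac{\re\big(\omega/(a+\nu)\big)}{\nu'+\re\big(\nu a/(a+\nu)\big)},
\qquad s\doteq\alpha|a|^2,\qquad
q\doteq\frac{\omega-\nu\alpha a}{a+\nu}-\nu'\alpha .
\]
The choice of $\alpha$ makes $\re q=0$. As $N\to\infty$, one has
$\alpha\to1/(\nu\nu')$, $s\to0$, and $q\to0$. Fix $N$ so large that $0<s<1$ and
$|q|^2\le\min\{\theta,1/4\}$.

Let $K_1$ and $K_2$ be the images of $\{0,\pm2\pm2\mathrm i\}$ under the
isometries $y\mapsto(\sqrt{1-s}\,y,\sqrt s\,y)$ and
$y\mapsto(\sqrt{1-s}\,y,-\sqrt s\,y)$, and let $x_1^k$ and $x_2^k$ be the
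respective images of $\omega^k$. Set $z^k=(z_k,0)$ and $w_1^k=-w_2^k=(0,cw_k)$,
where
\[
z_k\doteq\frac{\nu\sqrt{1-s}}{a+\nu}\,\omega^{k+1},
\qquad
w_k\doteq\frac{\nu'\sqrt s}a\,\omega^{k+1}.
\]
Direct substitution verifies~\eqref{phupd}. In the coordinate $y$, both
objectives in~\eqref{phsub} equal $\frac c2|y-\dot y_k|^2$ plus a constant,
where $\dot y_k\doteq\sqrt{1-s}\,z_k-\sqrt s\,w_k$. Using $\omega\bar a=-a$ and
$a^2=-\omega|a|^2$,
\[
\frac{\omega^{k+1}-\dot y_k}{\omega^{k+1}-\omega^k}
=\frac\omega a\Big(\frac{a+\nu s}{a+\nu}+\frac{\nu's}a\Big)=q .
\]
Thus $|\dot y_k|\le2$, so $\dot y_k$ is feasible and is the exact minimizer.
Since $\re q=0$, the error is orthogonal to the step, which proves (ii). The
ratio of the final gap to the initial gap is $|q|^2/(1+|q|^2)\le\theta$, which
proves (i). Finally, $\norm{x_1^k-x_2^k}=2\sqrt s$, and the Lagrangian bound
$\half\sum_i\min_{x_i\in K_i}\inner{w_i^k}{x_i}$ is at most
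$-2c\sqrt s\,|w_0|<0$.
\end{proof}

On this problem, the exact ADMM rotates slowly about the solution. Its
contraction per step is of second order in the rotation angle, so a small
relative error can cancel it. Rotations also underlie known failures of the
proximal point algorithm under constant relative errors~\cite{SS99}. The
problem above depends on $\theta$ and the step factors, so the result does not
exclude parameters that work for a given instance.

\section{Stochastic mixed-integer programs and \\ truncated Frank-Wolfe solvers}
\label{sec:fw}
Consider the setting of~\cite[Section 7]{Eck26}. Scenario $i\in1..\ell$ has
probability $\pi_i>0$, a finite decision set $K_i$, and a continuously
differentiable convex cost $h_i$. The matrix $M$ deletes the last-stage
variables, and $\mathcal N$ is the nonanticipativity subspace. The positive
diagonal matrix $W$ contains the probabilities multiplied by the penalty
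parameters, and $Z$ is the $W$-orthogonal projector onto $\mathcal N$. Set
\[
f(x)\doteq\sum_{i=1}^\ell\pi_ih_i(x_i),\qquad
X\doteq\prod_{i=1}^\ell\conv K_i,\qquad A\doteq W^{1/2}(I-Z)M .
\]
The problem to be solved is
\begin{equation}\label{relax}
\min\{f(x)\mid x\in X,\ Ax=0\},
\end{equation}
which is assumed feasible. Its constraints are polyhedral, so it has a dual
solution and its optimal value is $\zeta$. For linear costs, $\zeta$ is the
Lagrangian bound of the stochastic integer program.

Let $F(x,u)=f(x)$ if $x\in X$ and $u=-Ax$, with $F(x,u)=+\infty$ otherwise, and
take $c=1$. The augmented Lagrangian on $X$ is then
\[
L(x;p)=f(x)+\inner p{Ax}+\half\norm{Ax}^2,
\]
and its gap will be written $G(x;p)$. At a current point $x$, define
\begin{equation}\label{major}
\tilde L(x')\doteq f(x')+\inner p{Ax'}+\half\norm{Mx'-ZMx}_W^2
=L(x';p)+\half\norm{ZM(x'-x)}_W^2 .
\end{equation}
This function majorizes $L(\,\cdot\,;p)$ and has the same value and gradient at
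$x$. It separates into one term per scenario, namely that scenario's
probability-weighted PH subproblem objective.

\subsection{A truncated algorithm}
Algorithm~\ref{alg} takes a fixed number $t$ of FW steps between multiplier
updates. It is an instance of the ALM template of~\cite{Eck26} with the
termination test removed. For $t=1$, it is also PH with one FW step per
scenario and a damped multiplier update.

\begin{algorithm}[ht]
\caption{Truncated FW augmented Lagrangian method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization} Choose $x^0\in X$, $p^0$, and $t\ge1$
\For{$k=0,1,2,\ldots$}
  \State $x\leftarrow x^k$
  \For{$l=1,\ldots,t$}
    \State Form $\tilde L$ at $(x,p^k)$ and
           $(g_1,\ldots,g_\ell)=\nabla\tilde L(x)$
    \For{$i\in1..\ell$}
      \State Find $\hat x_i\in K_i$ minimizing $\inner{g_i}{\cdot}$ to within
             $\pi_i\eta_k$ (one MILP solve)
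      \State Update $x_i$ by a classical step or a transfer step
    \EndFor
  \EndFor
  \State $x^{k+1}=x$ and $p^{k+1}=p^k+\nu_kAx^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{classical step} minimizes scenario $i$'s term of $\tilde L$ on the
segment from $x_i$ to $\hat x_i$. A \emph{transfer step}, which adapts the local
oracle of Garber and Hazan~\cite{GH16}, stores $x_i$ as a convex combination of
points of $K_i$. For $\mu\in[0,1]$, let $x_i(\mu)$ result from removing total
weight $\mu$ from the stored points, in decreasing order of
$\inner{g_i}{\cdot}$, and giving that weight to $\hat x_i$. The step minimizes
the scenario's term of $\tilde L$ along this path. Each step therefore requires
only a one-dimensional search. Either may be replaced by any feasible update
that does at least as well, and the stored representation of $x_i$ may be
changed freely between steps.

\begin{lemma}\label{lem:fw}
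Suppose that $f$ is linear or convex quadratic. There are constants $C_1>0$ and
$\alpha\in(0,1]$, independent of $p$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If the probability vectors $\lambda_i$ on the sets $K_i$ represent
$x\in X$, then some minimizer of $L(\,\cdot\,;p)$ on $X$ has a representation
$(\lambda_i^*)$ such that $\max_i\norm{\lambda_i-\lambda_i^*}_1^2\le C_1G(x;p)$.
\item With transfer steps, Algorithm~\ref{alg} satisfies
$\delta_k\le(1-\alpha/2)^t\Delta_k+2C_1\eta_k^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to a constant, $L(x;p)=\inner ax+\inner q{Bx}+\half\norm{Bx}^2$, where $B$
stacks $A$ and a square root of the Hessian of $f$, and only $q$ depends on
$p$. Let $\psi(y)\doteq\min\{\inner ax\mid x\in X,\ Bx=y\}$. This function is
polyhedral, and hence Lipschitz on its domain, with some constant $C_0$.

Let $G\doteq G(x;p)$, and let $y^*$ be the image under $B$ of a minimizer.
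Lemma~\ref{lem:psc} gives $\norm{Bx-y^*}\le\sqrt{2G}$. Replacing $x$ by a point
attaining $\psi(Bx)$ lowers $L$ by $\inner ax-\psi(Bx)$, so this amount is at
most $G$. Therefore $\inner ax-\psi(y^*)\le G+C_0\sqrt{2G}$.

The minimizers are the points $x'\in X$ with $Bx'=y^*$ and
$\inner a{x'}\le\psi(y^*)$. In terms of the weights, these conditions form a
linear system in which only the right-hand side depends on $p$.
Theorem~\ref{thm:hoffman}(i) thus provides a representation $(\lambda_i^*)$
with $\max_i\norm{\lambda_i-\lambda_i^*}_1\le C(G+\sqrt G)$, where $C$ does not
depend on $p$. Since this maximum is also at most $2$, (i) follows.

For (ii), let $x^*$ be the minimizer represented by $(\lambda_i^*)$. Set
$\rho_i\doteq\half\norm{\lambda_i-\lambda_i^*}_1$ and $\rho\doteq\max_i\rho_i$.
For $\alpha\in(0,1]$, moving from $\lambda_i$ to
$\lambda_i+\alpha(\lambda_i^*-\lambda_i)$ transfers weight $\alpha\rho_i$. The
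point $x_i'\doteq x_i(\alpha\rho_i)$ transfers the same weight, but takes it
from the worst stored points and gives it to a point within $\pi_i\eta_k$ of
the best. Hence, by convexity and (i),
\[
\inner g{x'-x}\le\alpha\inner g{x^*-x}+\alpha\rho\eta_k
\le-\alpha G+\alpha\big(\tfrac14G+C_1\eta_k^2\big).
\]
Since $\norm{x_i'-x_i}$ is at most $\alpha\rho$ times the diameter of $K_i$, the
second-order term of $\tilde L(x')$ is at most $C_2\alpha^2\rho^2$, with $C_2$
independent of $p$ and $x$. Fix $\alpha$ so that $\alpha C_1C_2\le1/4$. The
transfer steps reach a value of $\tilde L$ no greater than $\tilde L(x')$, and
$L\le\tilde L$. The new gap is thus at most
$(1-\alpha/2)G+\alpha C_1\eta_k^2$. Iterating this bound $t$ times proves (ii).
\end{proof}

At the first inner step of iteration $k$, let
$\gamma_k\doteq\inner g{x^k-\hat x}+\eta_k$ be the inexact FW gap. Convexity
gives $\gamma_k\ge\Delta_k$. Hence $\zeta_k\doteq L(x^k;p^k)-\gamma_k$ is a
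lower bound on $\zeta$ that requires no further MILP solves.

\begin{proposition}\label{prop:fw}
Suppose that~\eqref{relax} is feasible, and consider Algorithm~\ref{alg}.
\begin{enumerate}[label=(\roman*),nosep]
\item Use classical steps, any $t\ge1$, rule~\eqref{tune}, and $\eta_k\to0$.
Then $A\bar x^N\to0$, $f(\bar x^N)\to\zeta$, and $\max_{k\le N}\zeta_k\to\zeta$.
\item Let the costs be linear or convex quadratic. Use transfer steps, any
$t\ge1$, rule~\eqref{tune}, and $\sum_k\eta_k^2<\infty$. Then the run converges
in the sense of Definition~\ref{def:converge}.
\item In (ii), rule~\eqref{tune} may be replaced by a constant $\nu\in(0,2)$
whenever $(1-\alpha/2)^t<\big((2-\nu)/(2+\nu)\big)^2$, where $\alpha$ is the
instance-dependent constant of Lemma~\ref{lem:fw}. In that case, if $\eta_k$
decays geometrically, then $\{p^k\}$ and $\{Ax^k\}$ converge R-linearly.
\end{enumerate}
\end{proposition}
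\begin{proof}
By~\eqref{major}, no inner step increases $L(\,\cdot\,;p^k)$, so
$\sigma_k\ge0$.

For (i), $\nabla f$ is uniformly continuous on $X$. There is therefore a
function $\varpi$, independent of $p$ and of $x,\hat x\in X$, with
$\varpi(\mu)\to0$ as $\mu\downarrow0$ and
\[
(\forall\,\mu\in(0,1])\qquad
\tilde L\big(x+\mu(\hat x-x)\big)\le L(x;p)+\mu\inner g{\hat x-x}+\mu\varpi(\mu).
\]
Applying this inequality to the first inner step,
\begin{equation}\label{fwmod}
(\forall\,\mu\in(0,1])\qquad
\delta_k\le\Delta_k\le\gamma_k\le\sigma_k/\mu+\varpi(\mu)+\eta_k .
\end{equation}
Thus Proposition~\ref{prop:tune}(ii) applies and gives the first two
conclusions. It also provides a subsequence along which $\Delta_k+H_k\to0$.
Since $\sigma_k\le\Delta_k$, \eqref{fwmod} shows that $\gamma_k\to0$ along this
subsequence, and so $\zeta_k=\zeta-H_k+\Delta_k-\gamma_k\to\zeta$ along it.

Part (ii) follows from Lemma~\ref{lem:fw}(ii) and
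Proposition~\ref{prop:tune}(i). The first claim of (iii) follows from the same
lemma and Proposition~\ref{prop:main}. For the last claim, $\varphi^*$ is
piecewise linear-quadratic, so its proximal map is piecewise
affine~\cite[11.14 and 12.30]{RW98}. Theorem~\ref{thm:hoffman}(ii) then supplies
the error bound required by Proposition~\ref{prop:linear}.
\end{proof}

\paragraph{Differences from earlier truncated methods.}
The FW-PH method of Boland et al.~\cite{BCD18} retains every point generated
and optimizes over their convex hull. With one FW step per iteration, its
analysis also assumes that the initial hulls share a first-stage point, which
is where recourse assumptions enter. Proposition~\ref{prop:fw} needs neither
device. The single-step methods of~\cite{GPL18,SMF20} use prescribed vanishing
multiplier steps or steps depending on problem constants, while that
of~\cite{YFC19} increases the penalty without bound. In
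Proposition~\ref{prop:fw}(ii), the penalty is fixed, no problem constant is
used, and the multiplier steps stay bounded away from zero.

\paragraph{Acceleration.}
For linear or convex quadratic costs and exact MILP solves, Lemma~\ref{lem:fw}
shows that a fixed, instance-dependent number of transfer steps meets the
requirement of Proposition~\ref{prop:accel}. The $O(1/N^2)$ errors of that
result are then reached with $O(N)$ MILP solves per scenario. The related
accelerated method of Kolmogorov and Pock~\cite{KP21}, which also relies on
linear convergence of FW variants over polytopes, uses $O(N\log N)$ oracle
calls for errors of this order.

\paragraph{Other subproblem solvers.}
Lemma~\ref{lem:fw}(i) holds for any matrix $A$, and so for any convex quadratic
program over a product of polytopes. Suppose that the solver makes one sweep of
exact block minimizations. With $\nu_k\equiv1$, this is the direct multi-block
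ADMM, which can fail to converge~\cite{CHYY16}. By Lemma~\ref{lem:psc}, each
block update changes $\nabla L$ by $O(\sqrt{\sigma_k})$. Convexity and the block
optimality conditions then give
$\delta_k\le O(\sqrt{\sigma_k})\norm{x^{k+1}-x^*}$ for any subproblem minimizer
$x^*$. By Lemma~\ref{lem:fw}(i), $x^*$ can be chosen within
$O(\sqrt{\delta_k})$ of $x^{k+1}$. Hence $\delta_k=O(\sigma_k)$, uniformly in
$k$. Proposition~\ref{prop:tune}(i) therefore shows that rule~\eqref{tune}
makes the method converge on every feasible problem of this class, for any
number of blocks.

\section*{Remaining questions}
For $\nu>1$, the line-search threshold is not determined here, and the factor
$1/19$ for acceleration is not claimed to be sharp. No linear rate has been
proved for rule~\eqref{tune}. The solver in Proposition~\ref{prop:admm} is
constructed for the purpose, so particular FW variants may behave better
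within PH. Finally, the practical choice of $t$ and $\tau$ will require
computational study.

\end{document}
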